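\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1.0in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\push}{\mathrm{push}}
\newcommand{\pull}{\mathrm{pull}}

\title{One Free Slot per Node: Schedules Within a Polylogarithmic Factor of Congestion Plus Dilation for Double-Track Railways with Unit Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state of a railway system is \emph{safe} if every node has an unoccupied slot. Vujanic and Hill showed that trains can be led from a safe state to any later one by moving them one at a time, and asked for faster methods and for performance guarantees. We show that on double track, with unit travel times, the same single free slot already permits fast operation. Let $N$ trains follow prescribed simple paths with congestion $C$ and dilation $D$ in a network of arbitrary topology. We construct, in expected polynomial time, a schedule of length $O((C+D)\log^4N)$ between any two safe states. If the trains run to terminals of unlimited capacity, the length is $O((C+D)\log^2N)$, and the weighted sum of arrival times can be approximated within a factor $O(b\log^2D)$, where $b$ bounds the number of slots at the other nodes. Single-track edges are allowed if they are used in one direction only or have two free slots at one end. No train ever overtakes a moving train, so the results also give polylogarithmic approximations for the acyclic unit-time job shop with blocking and swaps, which has no buffers at all. The proofs rest on a dispatching rule that permutes the traffic configurations free of circular waits, and therefore keeps random traffic exactly uniformly distributed.
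\end{abstract}

\section{Introduction}

\begin{table}[!htbp]
\centering
\begin{tabular}{p{0.15\linewidth}p{0.75\linewidth}}
\hline
Symbol & Meaning\\
\hline
$N$, $d_i$ & Number of moving trains; number of edges on the path of train $i$\\
$C$, $D$ & Congestion and dilation of the paths\\
$|L_n|$, $b$ & Number of slots at node $n$; largest finite $|L_n|$, or $2$ if that is greater\\
$\alpha_n$, $\beta_n$ & Number of trains at $n$ in the initial and in the final state\\
$s_n$ & Spare capacity of $n$, equal to $|L_n|-\max\{\alpha_n,\beta_n\}$\\
\hline
$M$, $\ell_j$ & Number of shuttles; length of the itinerary of shuttle $j$\\
$\Gamma$, $T$ & Bound on the number of occurrences of a site; length of a yard\\
$\Omega$, $\Phi$ & Configurations without forward cycles; one round of dispatching\\
$k$ & Largest cluster size that is tolerated\\
\hline
\end{tabular}
\caption{Notation. In asymptotic bounds, $\log x$ stands for $\max\{1,\log_2x\}$.}
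\end{table}

A dispatcher on a network with small stations has to avoid deadlocks without wasting the capacity of the tracks. Vujanic and Hill~\cite{VH} addressed the first requirement through \emph{safe states}, in which each node retains an unoccupied slot. From such a state one can reach any safe state further along the trains' paths. The policy that proves this moves one train at a time. Their paper closes by asking for more efficient ways of moving between safe states, and for guarantees on the quality of the schedules obtained.

There is a natural benchmark. Let the \emph{congestion} $C$ be the largest number of trains that need the same edge or the same node of finite capacity, and let the \emph{dilation} $D$ be the length of the longest path. With stations of bounded size, every schedule takes time $\Omega(C+D)$. In packet routing, where nodes have buffers, this bound is attained up to a constant factor~\cite{LMR}. A safe state, however, promises only one slot per node, and the traffic needs that slot in order to pass. A train that waits there closes the node. Two trains that share a stretch of such nodes cannot change their order on it, however long the stretch is. This rules out the usual remedy for conflicts, which is to give each train fresh random delays along its way.

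We show that the benchmark can nevertheless be met up to polylogarithmic factors. Throughout, paths are prescribed and simple, travel times are equal, and the initial and final states are safe. We also require that opposing trains can meet on each edge that they share: the edge is double track, or one of its ends has two free slots. On a double-track network this requirement is void. The topology and the node degrees are arbitrary. We prove the following.
\begin{itemize}
\item Any two safe states are joined by a schedule of length $O((C+D)\log^4N)$. If no node of finite capacity is both an origin and a destination, the length is $O((C+D)\log^2N)$ (Theorem~\ref{thm:makespan}).
\item If the trains run to terminals of unlimited capacity, the weighted sum of arrival times can be approximated within $O(b\log^2D)$, where $b$ bounds the number of slots at the other nodes (Theorem~\ref{thm:sum}). With equal weights this is the full-horizon problem of~\cite{VH}. The factor depends neither on the size of the fleet nor on the size of the network.
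\item Any flow of trains between terminals that loads each edge and each intermediate node at rate at most one is realized by a periodic timetable, after division by $O(\log^2D)$ (Corollary~\ref{cor:capacity}).
\end{itemize}
The first two results come with randomized polynomial-time algorithms. They apply in particular to the acyclic unit-time job shop with blocking and swaps (Corollary~\ref{cor:jobshop}). Travel times that differ by a factor of at most $\rho$ cost an additional factor $\rho$.

The main idea is to randomize only once, and then to resolve conflicts in a way that loses no randomness. After describing the model in Section~\ref{sec:model}, we introduce in Section~\ref{sec:virtual} a fleet of virtual trains that run on closed loops. A virtual train that wants to advance pushes those in front of it, and every circular wait that results is resolved by advancing all of its members together. We prove that this operation is a \emph{permutation} of the configurations that contain no circular wait. A uniformly random configuration therefore stays uniform after any number of conflicts. It follows that, at any time, the trains interact only in groups of logarithmic size, and these groups can be served in parallel. In Section~\ref{sec:schedules} the real trains follow the virtual ones, and the guarantees are derived.

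\section{Literature Review}

Leighton, Maggs and Rao~\cite{LMR} proved that packets on prescribed paths can be delivered in $O(C+D)$ steps with edge buffers of constant size. Scheideler~\cite{Sch} reduced the buffers to size two, and Rothvo{\ss}~\cite{Rot} gave a simpler proof of the original theorem. For job shops with general processing times and unlimited buffers, polylogarithmic guarantees are given in~\cite{SSW,FS}. In all of these models a node can hold several packets or jobs, and one may overtake another.

Two models without buffers have been studied in packet routing. In direct routing a packet never stops once it has started. Busch, Magdon-Ismail, Mavronicolas and Spirakis~\cite{BMMS} show that the greedy bound $O(CD)$ is then optimal in the worst case, and that the problem is hard to approximate. In hot-potato routing, bounds close to $C+D$ are available~\cite{BMM}, but packets may be deflected from their paths. Our trains may stop, at the price of blocking a node, and they never reverse or leave their paths.

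In scheduling terms this is a job shop with blocking. Mascis and Pacciarelli~\cite{MP} distinguish the variant with \emph{swaps}, where jobs that wait for each other in a circle may move simultaneously, from the variant without. The model of~\cite{VH} permits such moves on double track. If they are forbidden, even feasibility from a given state is NP-hard, already when at most three paths pass through a vertex~\cite{AGHU}. The approximability of other railway models has been studied for bidirectional traffic on a path~\cite{DKL} and for trains with a common origin and destination~\cite{BEK}. We are not aware of an earlier bound of the form $(C+D)\,\mathrm{polylog}\,N$ for arbitrary paths when a node holds only one train, nor of an earlier polylogarithmic approximation for the unit-time job shop with blocking and swaps.

Several ideas in our proofs have precedents. Kelly~\cite{Kel} showed that first-in first-out networks with fixed routes and unlimited queues have a simple stationary distribution. The closest relative of our Theorem~\ref{thm:invariance} is the fact that routing a chip permutes the acyclic configurations of a rotor-router system~\cite{HLM}. Our treatment of circular waits follows the cycle pushing used there and the cycle popping of Wilson~\cite{Wil}. The difference is that a rotor belongs to a vertex and runs through a fixed sequence, whereas our pointers are carried by the trains. Pushing the agents ahead is used in multi-agent path finding~\cite{OMD}, and passing a motion from one particle to the next while preserving a distribution is the principle of event-chain Monte Carlo~\cite{BKW}. Our sampler is an instance of the recursive method of Anand and Jerrum~\cite{AJ}. The passage from makespan to the sum of arrival times uses the interval-indexed linear programs of Hall, Schulz, Shmoys and Wein~\cite{HSSW}.

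\section{Railway System Description and Scheduling Model}
\label{sec:model}

We use the model of~\cite{VH} with unit travel times. The network is a simple graph whose edges are \emph{single} or \emph{double}. Node $n$ has $|L_n|\ge1$ slots. Nodes with infinitely many slots are \emph{terminals}, and the others are \emph{finite}. Train $i$ has a prescribed path of $d_i$ edges, without repeated nodes, from its origin to its destination. The traversal of one edge is a \emph{stage}. A train occupies a slot also before its first stage and after its last one. It is \emph{moving} if $d_i\ge1$, and $N$ is the number of moving trains.

A \emph{schedule} is a sequence of steps. In each step some of the trains perform their next stage, subject to two rules.
\begin{enumerate}[(R1)]
\item After each step, every node $n$ holds at most $|L_n|$ trains.
\item In each step, a double edge is used by at most one train in each direction, and a single edge by at most one train.
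\end{enumerate}
A train may thus set off towards a slot at the instant at which the previous occupant sets off from it. In particular, two trains can exchange places over a double edge, and trains on a ring can advance together. The same holds in the mixed-integer program of~\cite{VH}, whose node constraints are non-strict inequalities between departure times. The individual slots required by that program are obtained from (R1) by assigning free slots greedily in order of time.

\begin{definition}[Safe state~\cite{VH}]
A state is \emph{safe} if all trains are at nodes and each node $n$ holds fewer than $|L_n|$ of them.
\end{definition}

Let $\alpha_n$ and $\beta_n$ be the numbers of trains with origin $n$ and with destination $n$, including those that do not move. We consider only instances whose initial and final states are safe. This means that the \emph{spare capacity}
\[
s_n=|L_n|-\max\{\alpha_n,\beta_n\}
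\]
is at least one at every node. An instance is \emph{separated} if no finite node is both the origin of a moving train and the destination of a moving train. This is the case, for example, when all moving trains end at terminals.

\begin{assumption}
\label{ass:meet}
Every single edge that is used in both directions has an end $n$ with $s_n\ge2$.
\end{assumption}

The \emph{congestion} of a set of trains is the largest number of them that use one edge or enter one finite node. Its \emph{dilation} is the largest $d_i$ in the set. For the whole fleet we write $C$ and $D$. Let $b$ be the smallest integer such that $b\ge2$ and $b\ge|L_n|$ for all finite nodes. At any instant at most $b$ trains are travelling on a given edge or towards a given finite node. Hence, in every schedule,
\begin{equation}
\label{eq:lower}
\text{the trains that have arrived by time $t$ have congestion at most $bt$ and dilation at most $t$.}
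\end{equation}
In particular the length of a schedule is at least $\max\{C/b,D\}$. This also holds if departure times are allowed to be real numbers.

\begin{remark}[Unequal travel times]
\label{rem:times}
Suppose that travel times depend on the train and the edge, and lie in $[1,\rho]$. Then \eqref{eq:lower} remains true, and a unit-time schedule remains feasible if its steps start at multiples of $\rho$. All our guarantees therefore hold with an additional factor $\rho$. Some restriction on travel times is needed for a bound in terms of congestion and dilation. Trains on a common line of single-slot nodes cannot overtake, and in a flow shop with $m$ machines and general processing times, forbidding overtaking can lengthen the optimal schedule by a factor of order $\sqrt m$~\cite{PSW}.
\end{remark}

\section{Virtual Traffic and Its Invariant Distribution}
\label{sec:virtual}

In this section we set the railway aside and study virtual trains, called \emph{shuttles}, that circulate through \emph{sites} of capacity one.

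\begin{definition}[Shuttle system]
\label{def:system}
There are $M$ shuttles. Shuttle $j$ has an \emph{itinerary}, which is a sequence of $\ell_j\ge1$ sites in which consecutive entries differ. Each site occurs at most $\Gamma$ times in all itineraries together. We require every itinerary to be \emph{thin}: a run of consecutive entries that contains $a$ distinct sites has at most $a(a+1)$ entries. An itinerary without repetitions is called \emph{simple}, and is clearly thin. We fix an integer $T$ with
\begin{equation}
\label{eq:T}
T\ge1152\,\Gamma,\qquad T\ge8\ell_j\quad\text{for all }j,
\end{equation}
and put $\theta=576\,\Gamma/T\le1/2$. Each itinerary is closed into a loop by appending $T$ new sites that belong to this shuttle alone and form its \emph{yard}. \emph{Positions} on the loop are numbered modulo $\ell_j+T$. The itinerary has positions $1,\dots,\ell_j$, so that $0$ is the last position of the yard.
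\end{definition}

\subsection{Rotations and Pushes}

A \emph{configuration} assigns a position to each shuttle so that no two shuttles are at the same site. It also places $M$ \emph{tokens}, numbered $1,\dots,M$, one on each occupied site. The tokens determine whose turn it is to move.

A shuttle \emph{points to} the site of its next position and \emph{comes from} the site of its previous position. A \emph{forward cycle} is a cyclic sequence of distinct shuttles, each of which points to the site occupied by the following one. This is a circular wait. \emph{Rotating} the cycle advances each of its shuttles by one position. The set of occupied sites does not change, and all tokens stay on their sites.

A \emph{backward cycle} is defined in the same way, with ``comes from'' in place of ``points to''. \emph{Undoing} it moves each of its shuttles back by one position. A configuration $y$ arises from $x$ by rotating a forward cycle if and only if $x$ arises from $y$ by undoing a backward cycle. Two configurations are \emph{equivalent}, written $x\sim y$, if they are joined by a sequence of these operations. Backward moves are used only in the analysis.

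\begin{proposition}
\label{prop:classes}
Any sequence of rotations has length at most $\sum_j\ell_j$. Every equivalence class contains exactly one configuration without forward cycles and exactly one without backward cycles.
\end{proposition}

\begin{proof}
Each site of a cycle lies on the loops of two different shuttles, so it is not in a yard. Rotations therefore only increase positions within the ranges $1,\dots,\ell_j$, which proves the first claim.

Each shuttle points to one site. Hence two different forward cycles of a configuration are disjoint. Rotating one leaves the other intact, and the two orders of rotation give the same result. Newman's lemma~\cite{New} states that if a relation has no infinite chains, and any two immediate successors of an element have a common descendant, then each connected component contains exactly one element without successors. This gives the claim for forward cycles. The same argument applies to the undoing of backward cycles.
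\end{proof}

Let $\Omega$ be the set of configurations without forward cycles. For $x\in\Omega$ and a token $a$, let $j_1$ be the shuttle at the site of $a$, let $j_2$ be the shuttle at the site to which $j_1$ points, and so on. As there is no forward cycle, this chain ends with a shuttle $j_r$ that points to an empty site. The configuration $\push_a(x)$ is obtained by advancing $j_1,\dots,j_r$ by one position and transferring token $a$ from the site vacated by $j_1$ to the site entered by $j_r$. The other tokens stay on their sites.

A push may create forward cycles. We let $\Phi_a(x)$ be the unique member of $\Omega$ equivalent to $\push_a(x)$. A \emph{round} is the map $\Phi=\Phi_M\circ\dots\circ\Phi_1$, which Algorithm~\ref{alg:round} computes in polynomial time. We call each of its pushes and rotations a \emph{move}.

\begin{algorithm}
\caption{One Round of Dispatching}
\label{alg:round}
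\begin{algorithmic}[1]
\Require $x\in\Omega$
\For{$a=1,\dots,M$}
\State $x\gets\push_a(x)$
\While{$x$ has a forward cycle}
\State rotate the cycle of the lowest-numbered shuttle that lies on one
\EndWhile
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{example}
Consider sites $1,\dots,5$ in a row. Shuttles $A$ and $B$ travel to the right and stand at $1$ and $2$. Shuttle $E$ travels to the left and stands at $4$. Pushing the token at site $1$ carries that token to site $3$. The sites of $(A,B,E)$ evolve as
\[
(1,2,4)\ \xrightarrow{\ \text{push}\ }\ (2,3,4)\ \xrightarrow{\ \text{rotate }B,E\ }\ (2,4,3)\ \xrightarrow{\ \text{rotate }A,E\ }\ (3,4,2).
\]
The last configuration determines this history. Undoing backward cycles for as long as possible leads to $(2,3,4)$. From the token at site $3$ we then trace the chain $B,A$ back to the empty site $1$.
\end{example}

The next theorem shows that no information is lost in general. All our guarantees derive from it.

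\begin{theorem}[Invariance]
\label{thm:invariance}
Each $\Phi_a$ is a permutation of $\Omega$, and hence so is $\Phi$. Every shuttle advances at least once in every round.
\end{theorem}

\begin{proof}
In a configuration $y$, start at the shuttle at the site of token $a$ and repeatedly pass to the shuttle at the site from which the current one comes. Suppose that this backward chain ends at an empty site. We then define $\pull_a(y)$ by moving the shuttles of the chain back by one position and transferring token $a$ to that site. If $y=\push_a(x)$, the backward chain is $j_r,\dots,j_1$ and ends at the site vacated by $j_1$. Hence $\pull_a(\push_a(x))=x$.

Suppose that $\pull_a(y)$ is defined and that $y'$ arises from $y$ by undoing a backward cycle $Z$. The backward chain of $a$ contains no shuttle of $Z$, since it would otherwise stay in $Z$ forever. Undoing $Z$ changes neither the positions of the other shuttles, nor the occupied sites, nor the tokens. So the chain is the same in $y'$. Likewise, pulling the chain leaves the shuttles of $Z$ in place. The two operations commute, and therefore
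\begin{equation}
\label{eq:commute}
\pull_a(y')\text{ is defined and }\pull_a(y')\sim\pull_a(y).
\end{equation}

Now let $x_1,x_2\in\Omega$ satisfy $\Phi_a(x_1)=\Phi_a(x_2)$. Then $y_1=\push_a(x_1)$ and $y_2=\push_a(x_2)$ are equivalent. By Proposition~\ref{prop:classes}, undoing backward cycles for as long as possible leads from both to the same configuration $z$. Repeated use of \eqref{eq:commute} gives
\[
x_1=\pull_a(y_1)\sim\pull_a(z)\sim\pull_a(y_2)=x_2 .
\]
An equivalence class has only one member in $\Omega$, so $x_1=x_2$. An injective map of a finite set into itself is a permutation.

For the last claim, let $a$ be the token on the site of shuttle $j$ at the beginning of the round. This token stays on that site until it is pushed. If $j$ has not advanced by then, it is the first shuttle of the pushed chain.
\end{proof}

\subsection{Clusters}

By Theorem~\ref{thm:invariance}, if $x$ is uniformly distributed on $\Omega$, then so is $\Phi^t(x)$ for every $t$. It is therefore enough to analyze one round. In this subsection, probabilities refer to a uniform $x\in\Omega$.

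\begin{proposition}
\label{prop:spread}
\leavevmode
\begin{enumerate}[a)]
\item The probability that $m$ given shuttles are at given positions is at most $T^{-m}$.
\item The probability that $g$ given shuttles, with itineraries of length at least $\ell$, are all in their yards is at most $(1+\ell/(2T))^{-g}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The tokens contribute the same factor $M!$ to all counts and can be ignored. For a set $S$ of shuttles, let $Z(S)$ be the number of ways of placing them at distinct sites without a forward cycle. Removing shuttles from such a placement gives another one. Adding a shuttle anywhere in its yard does too. So $Z(S\cup\{j\})\ge T\,Z(S)$ for $j\notin S$.

Let $J\subseteq S$ have $m$ members. At most $Z(S\setminus J)\le T^{-m}Z(S)$ placements of $S$ put the members of $J$ at given positions. This proves a), for the whole fleet and for every subset $S$ of it.

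In a uniform placement of $S$, a given site is thus occupied with probability at most $\Gamma/T$. A shuttle $j\notin S$ can be added at position $p$ whenever the sites of its positions $p$ and $p+1$ are both empty. This has probability at least $1-2\Gamma/T\ge1/2$. Hence $Z(S\cup\{j\})\ge(T+\ell_j/2)Z(S)$. Now let $S$ be the whole fleet and $J$ the set in b). The probability in question is $T^gZ(S\setminus J)/Z(S)$, and the bound follows.
\end{proof}

The \emph{trace} of a shuttle is the sequence of positions that it takes during the round, including the initial one. Call two shuttles adjacent if their traces visit a common site. The connected components of this relation are the \emph{clusters} of the round. Different clusters visit disjoint sets of sites. All shuttles involved in one move belong to the same cluster, because consecutive shuttles of a chain or a cycle share a site.

\begin{proposition}
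\label{prop:structure}
A cluster of $m$ shuttles visits at most $2m$ sites. It makes at most $6m^3$ moves, and at most $2m^2$ moves if all itineraries are simple. A run of consecutive positions of a trace that visits at most $a$ sites has at most $a(a+1)$ positions.
\end{proposition}

\begin{proof}
During a round each token lies on only two sites, the one before its push and the one after it. Both are visited by the cluster that makes the push. Every visited site carries a token at some time. So each site of a cluster is one of the two sites of a token that began the round on a site of this cluster. The initial occupant of such a site belongs to the cluster, so there are $m$ such tokens. This gives at most $2m$ sites.

A shuttle can enter a yard site only as the last member of a pushed chain. That site then carries the token that has just been pushed, and no other shuttle ever points to it. Hence the shuttle does not move again in this round. It follows that the trace of shuttle $j$ either consists of two yard positions or is an interval of $0,1,\dots,\ell_j+1$. Each yard position has a site of its own, so the last claim follows from thinness.

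In particular a trace has at most $2m(2m+1)\le6m^2$ positions, and at most $2m$ if the itinerary is simple. Each move advances at least one of the $m$ shuttles, which gives the bounds on the number of moves.
\end{proof}

\begin{proposition}
\label{prop:tail}
Fix a shuttle $j_0$, a position $p_0$ and an integer $k\ge1$. The probability that $j_0$ begins the round at $p_0$ and that its cluster has more than $k$ shuttles is at most $1152\,\theta^k/T$.
\end{proposition}

\begin{proof}
Suppose that $j_0$ begins at $p_0$ and that its cluster has exactly $m$ shuttles. We describe their initial positions by a short record.

We maintain an ordered list $S$ of sites and an index $q$. Initially $q=1$, only $j_0$ is \emph{discovered}, and $S$ consists of the sites of its trace in order of first visit. We record their number $a_0$. While $q\le|S|$ we do the following. We look for an undiscovered shuttle $j$ whose trace meets $S$, and meets it for the first time at the $q$-th site of $S$. If there is none, we increase $q$ by one. Otherwise we discover the lowest-numbered such $j$, let $p$ be the position at which its trace first meets $S$, and record
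\begin{itemize}
\item the index $q$;
\item the rank of $(j,p)$ in a fixed ordering of the occurrences of the $q$-th site in the itineraries;
\item the number $o$ of positions of the trace before $p$;
\item the number $a$ of sites of the trace that are not in $S$.
\end{itemize}
We then append these $a$ sites to $S$ in order of first visit. The $q$-th site is visited by two shuttles, so it is not in a yard, and the rank is well defined and at most $\Gamma$.

The procedure discovers only members of the cluster, and it discovers all of them. Otherwise, by connectivity, the trace of some undiscovered shuttle would meet the final list. Let $u$ be the site at which it first does so. When the index moved past $u$, the site $u$ was in the list and the earlier sites of this trace were not. The shuttle was then eligible, a contradiction.

The record determines the members of the cluster and their initial positions. Indeed, $a_0$ determines the initial list. Given the current list, the index and the rank determine $j$ and $p$. The initial position of $j$ is $p-o$. The sites to be appended are the first $a$ distinct sites outside the list that occur on the loop of $j$ from this position onwards.

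We now count the records. Write $a_r$ and $o_r$ for the entries of the $r$-th discovery, $1\le r\le m-1$. By Proposition~\ref{prop:structure}, $a_0+\dots+a_{m-1}\le2m$, which leaves at most $\binom{3m}{m}\le8^m$ choices. The indices form a nondecreasing sequence of $m-1$ numbers from $\{1,\dots,2m\}$, which leaves at most $\binom{3m-2}{m-1}\le8^m$ choices. The $o_r$ positions before $p$ all lie on newly appended sites, so $0\le o_r\le a_r(a_r+1)$. Since $a(a+1)+1\le3^a$ for all integers $a\ge0$, there are at most $3^{2m}$ choices for the $o_r$. Finally, there are at most $\Gamma^{m-1}$ choices for the ranks.

In total there are at most $576^m\Gamma^{m-1}$ records. Each prescribes the positions of $m$ shuttles, and so has probability at most $T^{-m}$ by Proposition~\ref{prop:spread}a). The probability to be bounded is therefore at most
\[
\sum_{m>k}\frac{576}{T}\,\theta^{m-1}\le\frac{1152}{T}\,\theta^k. \qedhere
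\]
\end{proof}

\subsection{Sampling and Parallel Execution}

The next proposition is needed only for the running time of our algorithms. Its proof follows the method of~\cite{AJ}.

\begin{proposition}
\label{prop:sample}
A uniform element of $\Omega$ can be generated in expected time polynomial in $M$ and $T$.
\end{proposition}

\begin{proof}
Call a pair $(j,p)$ with $1\le p\le\ell_j$ an \emph{element}, and let $X$ be the set of elements $(j,p)$ such that shuttle $j$ is at position $p$. A set of elements is \emph{feasible} if it uses each shuttle and each site at most once and has no forward cycle. Subsets of feasible sets are feasible. A feasible set $X$ has probability proportional to $T^{-|X|}$. Given $X$, the yard positions and the tokens are uniform and easy to generate.

It suffices to decide the elements one after another, each according to its conditional distribution given the set $\sigma$ of earlier decisions. Call $e$ \emph{addable} if $X\cup\{e\}$ is feasible. This depends only on the elements other than $e$. For an element $e$ not decided in $\sigma$, we have
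\begin{equation}
\label{eq:marginal}
\Pr[e\in X\mid\sigma]=\frac{1}{T+1}\Pr[e\text{ is addable}\mid\sigma].
\end{equation}

The procedure $\textsc{Decide}(e,\sigma)$ answers ``absent'' at once with probability $T/(T+1)$. Otherwise it tests whether $e$ is addable, and answers ``present'' if so. Whenever the test needs an undecided element other than $e$, it decides that element by a recursive call, conditioned on $\sigma$ and on the answers received so far. These auxiliary answers are discarded when the call returns.

The test inspects the other elements of the same shuttle, and then the other elements at the same site. If all are absent, it follows the pointers starting from $e$ until it reaches a yard, an empty site, or the site of $e$. In the last case $e$ would close a cycle. A site whose occupant is already known requires no call. Any other site requires at most $\Gamma$ calls, and the walk continues only if one of them answers ``present''.

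Consider first the variant in which calls at depth $h$ are answered by an oracle with the correct conditional distribution. By \eqref{eq:marginal} and induction on $h$, this variant is exact. Given the past, each call answers ``present'' with probability at most $1/(T+1)$. The walk therefore makes calls at no more than $1/(1-\Gamma/T)\le2$ sites in expectation. By \eqref{eq:T}, the expected number of calls issued directly by any call is at most
\[
\frac{\max_j\ell_j+3\Gamma}{T+1}\le\frac12 ,
\]
whatever its arguments. Whether a call is issued is determined before its own random choices are made. By induction, the expected number of calls at depth $r\le h$ is at most $2^{-r}$.

The actual procedure coincides with this variant unless depth $h$ is reached, which has probability at most $2^{-h}$. Letting $h\to\infty$ shows that it terminates almost surely, is exact, and makes at most two calls in expectation. The work within each call is polynomial.
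\end{proof}

We can now turn the sequential rounds of Algorithm~\ref{alg:round} into parallel steps.

\begin{theorem}[Parallel run]
\label{thm:run}
Let $k\ge1$. Put $h=2k^2$ if all itineraries are simple, and $h=6k^3$ otherwise. In expected time polynomial in $M$, $T$ and $k$, one can construct a random set of \emph{accepted} shuttles and a run of $3T$ rounds, of $h$ steps each, with the following properties.
\begin{enumerate}[a)]
\item An accepted shuttle advances at most once in each step and at least once in each round. Accepted shuttles are always at distinct sites.
\item Shuttle $j$ fails to be accepted with probability at most
\[
2^{21}\theta^{k-1}\min\{\ell_j,\Gamma\}\le2^{22-k}\min\{\ell_j,\Gamma\}.
\]
\item At the end of round $t$, the accepted shuttles have the positions that they have in a configuration $x_t$ that is uniformly distributed on $\Omega$.
\end{enumerate}
\end{theorem}

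\begin{proof}
Generate a uniform $x_0\in\Omega$ and compute $x_t=\Phi^t(x_0)$ for $t\le3T$. By Theorem~\ref{thm:invariance}, each $x_t$ is uniform. Accept a shuttle if its cluster has at most $k$ members in every round. In the $r$-th step of a round, let every cluster with at most $k$ members make its $r$-th move, if it has one. By Proposition~\ref{prop:structure}, $h$ steps suffice. Clusters visit disjoint sets of sites, and the larger clusters contain no accepted shuttle. This gives a) and c).

A shuttle that begins a round outside the positions $0,\dots,\ell_j$ stays in its yard and forms a cluster by itself. By Proposition~\ref{prop:tail} and a union bound over rounds and positions, $j$ fails to be accepted with probability at most
\[
3T(\ell_j+1)\,\frac{1152\,\theta^k}{T}=3456\,(\ell_j+1)\,\theta^k .
\]
We have $(\ell_j+1)\theta\le\ell_j$ because $\theta\le1/2$, and $(\ell_j+1)\theta\le T\theta=576\,\Gamma$. Since $3456\cdot576<2^{21}$, b) follows.
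\end{proof}

The proof uses no independence between rounds. There is none, since the whole run is a function of $x_0$.

\section{Schedules with Performance Guarantees}
\label{sec:schedules}

We return to the railway. Throughout this section travel times are one, the initial and final states are safe, and Assumption~\ref{ass:meet} holds.

\subsection{From Shuttles to Trains}

Every finite node is a site. For a terminal $n$, every pair $(n,e)$ with $e$ an edge at $n$ is a site. The site of a stage that enters node $n$ over edge $e$ is $n$ if $n$ is finite, and $(n,e)$ otherwise. Each site belongs to at most $C$ stages. Two stages that use the same edge in the same direction have the same site.

Sometimes a train can come to rest only after another has left its destination. The policy of~\cite{VH} then lets the second train continue where the first has stopped. We use the same device.

\begin{definition}[Relay]
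A \emph{relay} is a sequence of moving trains with pairwise distinct destinations, in which each train after the first has its origin at the destination of the preceding one. The relay \emph{begins} at the first origin and \emph{ends} at the last destination. Its itinerary lists the sites of all stages of its trains, in order. Its \emph{length} is the number of these stages.
\end{definition}

A relay of one train has a simple itinerary. Every relay has a thin one. Indeed, a run of entries with $a$ distinct sites contains the last stages of at most $a$ trains, because the destinations are distinct. The run thus splits into at most $a+1$ pieces that each belong to one train, and each piece has at most $a$ entries.

Suppose that we have a collection of relays with no train in common. Suppose also that to each relay we have assigned its own accepted shuttle with the same itinerary, and one complete passage of that shuttle through positions $0,1,\dots,\ell_j+1$ in the run of Theorem~\ref{thm:run}. The relay has \emph{started} once the shuttle has entered position $1$ in this passage, and has \emph{finished} once the shuttle has left position $\ell_j$. In between it is \emph{active}. Every accepted shuttle makes a complete passage, because it advances at least $3T\ge T+2\ell_j$ times.

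\begin{proposition}
\label{prop:realize}
Suppose that after every step and for every finite node $n$,
\begin{equation}
\label{eq:balance}
\#\{\text{finished relays that end at }n\}-\#\{\text{started relays that begin at }n\}\le\max\{0,\beta_n-\alpha_n\}.
\end{equation}
Then there is a schedule of length $6Th$ that brings all trains of the relays to their destinations and moves no other train.
\end{proposition}

\begin{proof}
Let each stage be performed in the step in which the assigned shuttle enters the corresponding position in the chosen passage. The stages of a relay form a walk in the network. Their combined effect on the node occupancies, at any time, is to remove one train from the beginning of the walk and add one at the node reached so far. Hence the number of trains at a finite node $n$ is $\alpha_n$, plus the left side of \eqref{eq:balance}, plus the number of active relays whose shuttle is at site $n$. The last number is at most one. So $n$ holds at most
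\begin{equation}
\label{eq:occupancy}
\max\{\alpha_n,\beta_n\}+1\le|L_n|
\end{equation}
trains. The stages of one step have distinct sites. Thus no edge is used twice in the same direction, and no finite node is entered twice.

It remains to separate opposing trains on single edges. For every single edge that is used in both directions, fix an end $n$ with $s_n\ge2$. Call the stages that leave this end over this edge \emph{late}. Replace each step by two, with the late stages in the second and all other stages in the first. Now (R2) holds, and (R1) holds after the second step by \eqref{eq:occupancy}.

Consider a finite node $n$ after the first of the two steps. If no late stage leaves $n$, it holds no more trains than after the second. Otherwise $s_n\ge2$. At most one train has entered $n$ since \eqref{eq:occupancy} last held, so $n$ holds at most $\max\{\alpha_n,\beta_n\}+2\le|L_n|$ trains.
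\end{proof}

\begin{proposition}
\label{prop:batch}
In a separated instance, let $J$ be a nonempty set of moving trains with congestion $C_J$ and dilation $D_J$, and let $k\ge1$. In expected time polynomial in $k$ and the size of the instance, one can construct a random schedule of length $O((C_J+D_J)k^2)$ that moves only trains of $J$. Each $i\in J$ either reaches its destination or does not move at all. The latter has probability at most $2^{22-k}\min\{d_i,C_J\}$.
\end{proposition}

\begin{proof}
Make each train of $J$ a relay with one shuttle. Take $\Gamma=C_J$ and $T=1152\max\{C_J,D_J\}$. Apply Theorem~\ref{thm:run} with $h=2k^2$, and keep the relays whose shuttles are accepted.

If no moving train ends at the finite node $n$, the left side of \eqref{eq:balance} is at most zero. Otherwise no moving train begins at $n$, so exactly $\beta_n-\alpha_n$ of them end there. In both cases \eqref{eq:balance} holds, and Proposition~\ref{prop:realize} applies.
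\end{proof}

\subsection{From Safe State to Safe State}

\begin{theorem}[Makespan]
\label{thm:makespan}
Let $N$ trains with unit travel times move along prescribed simple paths from one safe state to another, and let Assumption~\ref{ass:meet} hold. In expected polynomial time one can compute a schedule of length
\begin{enumerate}[a)]
\item $O((C+D)\log^2N)$ if the instance is separated;
\item $O((C\log N+D)\log^3N)$ in general.
\end{enumerate}
\end{theorem}

\begin{proof}
For a), apply Proposition~\ref{prop:batch} to all moving trains with $k=23+\lceil2\log_2N\rceil$. Since $C\le N$, all trains arrive with probability at least $1/2$. Repeat the construction until they do.

For b), put
\[
g=\lceil49\ln(4N)\rceil,\qquad\Lambda=48gC+D,\qquad T=24\Lambda .
\]

\emph{Forming the relays.} Consider the directed multigraph with one arc from the origin to the destination of each moving train. At node $n$, in-degree minus out-degree is $\beta_n-\alpha_n$. Remove simple directed cycles for as long as possible, and then remove maximal directed paths from the acyclic remainder. This partitions the trains into simple cycles and simple paths, and exactly $\max\{0,\beta_n-\alpha_n\}$ of the paths end at $n$. Each path is a relay, and so is each cycle when read from any of its nodes.

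Relays of length less than $\Lambda$ are called \emph{short} and are kept as they are. The others are cut between consecutive trains. We close a piece as soon as its length reaches $\Lambda$, and we attach any remainder to the last piece. Since $D\le\Lambda$, this gives \emph{long} relays with lengths between $\Lambda$ and $3\Lambda$.

The \emph{successor} of a relay is the next relay on its path or cycle. A relay that makes up a whole cycle is its own successor. The last relay of a path has none. A successor begins where its predecessor ends, and different relays have different successors. Therefore \eqref{eq:balance} holds provided that
\begin{equation}
\label{eq:handover}
\text{no relay finishes before its successor has started.}
\end{equation}

\emph{Choosing the passages.} Give each relay $g$ shuttles with its itinerary. Then \eqref{eq:T} holds with $\Gamma=gC$. Apply Theorem~\ref{thm:run} with $k=24+\lceil2\log_2(gN)\rceil$. There are at most $gN$ shuttles and $\Gamma\le gN$, so all shuttles are accepted with probability at least $3/4$.

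The configuration $x_{2T}$ is uniform. By Proposition~\ref{prop:spread}b), the probability that all shuttles of a given long relay are in their yards in $x_{2T}$ is at most
\[
(1+1/48)^{-g}\le e^{-g/49}\le\frac1{4N}.
\]
So, with probability at least $1/2$, all shuttles are accepted and every long relay has a shuttle on its itinerary at the end of round $2T$. We repeat the construction until this happens.

Assign to each long relay such a shuttle and the passage in progress at that moment. This passage lies within the run, because the shuttle advances at least $2T$ times before that moment and at least $T$ times after it. Assign to each short relay any complete passage of one of its shuttles.

All long relays are active at the end of round $2T$, and the successor of a long relay is long. A short relay has no successor other than itself. Hence \eqref{eq:handover} holds. Proposition~\ref{prop:realize} gives a schedule of length at most $36Tk^3=O((C\log N+D)\log^3N)$.
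\end{proof}

By \eqref{eq:lower}, these schedules are within factors $O(b\log^2N)$ and $O(b\log^4N)$ of the shortest possible.

\begin{remark}[Long paths]
Let a separated instance satisfy $D\ge CN^\delta$ with $0<\delta\le1$. Then $\theta\le N^{-\delta}/2$ in the proof of Proposition~\ref{prop:batch}. By the first bound in Theorem~\ref{thm:run}b), $k=23+\lceil2/\delta\rceil$ suffices for all trains to arrive with probability at least $1/2$. The schedule has length $O(D/\delta^2)$, which for fixed $\delta$ is optimal up to a constant factor.
\end{remark}

\subsection{Sum of Arrival Times}

For the objective of~\cite{VH} it is not necessary that all trains succeed in the same run. A train whose shuttle is not accepted stays at its origin, where it leaves the spare slot free, and takes part in the next run. This removes the dependence on $N$.

\begin{theorem}[Sum of arrival times]
\label{thm:sum}
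Let trains with unit travel times and weights $w_i\ge0$ move along prescribed simple paths from a safe state to terminals, and let Assumption~\ref{ass:meet} hold. In expected polynomial time one can compute a random schedule whose arrival times $A_i$ satisfy
\[
\mathbb E\Big[\sum_iw_iA_i\Big]\le O(b\log^2D)\cdot\mathrm{OPT},
\]
where $\mathrm{OPT}$ is the smallest weighted sum of arrival times of any schedule.
\end{theorem}

\begin{proof}
Let $R=\lceil\log_2\max\{N,D\}\rceil$. For an edge or a finite node $u$, let $I_u$ be the set of trains that use the edge or enter the node. Solve the following linear program, with variables $z_{i,r}\ge0$ for the moving trains $i$ and $0\le r\le R$:
\[
\begin{array}{lll}
\min&\displaystyle\sum_{i}\sum_rw_i2^rz_{i,r}\\[2ex]
\text{s.t.}&\displaystyle\sum_rz_{i,r}=1&\text{for all }i,\\[2ex]
&z_{i,r}=0&\text{if }2^r<d_i,\\[1ex]
&\displaystyle\sum_{i\in I_u}\sum_{r'\le r}z_{i,r'}\le b\,2^r&\text{for all }u\text{ and }r.
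\end{array}
\]
Given an optimal schedule with arrival times $A_i^*$, set $z_{i,r}=1$ for $r=\min\{R,\lceil\log_2A_i^*\rceil\}$. This solution is feasible, by \eqref{eq:lower} and the choice of $R$. So the value of the program is at most $2\,\mathrm{OPT}$.

For an optimal solution $z$, let $r_i$ be the least $r$ with $\sum_{r'\le r}z_{i,r'}\ge1/2$. At least half of the mass of train $i$ lies on indices $r\ge r_i$. Hence
\begin{equation}
\label{eq:lp}
\sum_iw_i2^{r_i}\le4\,\mathrm{OPT}.
\end{equation}
For every $r\ge0$, the trains with $r_i\le r$ have congestion at most $b2^{r+1}$ and dilation at most $2^r$.

The schedule consists of phases $r=0,1,2,\dots$, continued until all trains have arrived. In phase $r$ we apply Proposition~\ref{prop:batch}, with $k=24+\lceil\log_2D\rceil$ and fresh randomness, to the trains with $r_i\le r$ that are still at their origins. Between phases every train is at its origin or at a terminal. The remaining instance is therefore separated, its spare capacities have not decreased, and Assumption~\ref{ass:meet} still holds.

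Phase $r$ ends by time $O(b2^rk^2)$. In each phase in which it takes part, a train stays behind with conditional probability at most $1/4$. Thus
\[
\mathbb E[A_i]\le\sum_{s\ge0}4^{-s}\,O(b2^{r_i+s}k^2)=O(b2^{r_i}\log^2D),
\]
and \eqref{eq:lp} gives the bound. The expected number of phases is $O(R+\log N)$, and each is computed in expected polynomial time.
\end{proof}

\subsection{Network Capacity and Job Shops}

A simple estimate of the capacity of a network adds up the loads of the individual edges and nodes, and ignores blocking and deadlock. Under our assumptions this estimate is correct within a factor $O(b\log^2D)$.

\begin{corollary}[Capacity]
\label{cor:capacity}
Consider simple paths $P$ of at most $D$ edges between terminals, in an otherwise empty network with unit travel times that satisfies Assumption~\ref{ass:meet}. Let $\nu_P\ge0$ be rational rates whose sum is at most one on every edge and at every finite node. Then there is a periodic timetable that runs trains on each $P$ at an average rate of at least $c\,\nu_P/\log^2D$, where $c>0$ is an absolute constant.
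\end{corollary}

\begin{proof}
Choose an integer $H\ge D$ such that all $H\nu_P$ are integers, and take $H\nu_P$ trains on each path $P$. Their congestion and dilation are at most $H$. Apply Proposition~\ref{prop:batch} with $k=23+\lceil\log_2D\rceil$. The schedule has length $O(H\log^2D)$ and is a function of $x_0\in\Omega$. Each train is served for at least half of the values of $x_0$. One period of the timetable runs the schedules for all $x_0\in\Omega$ one after another, each with new trains.
\end{proof}

Conversely, by \eqref{eq:lower}, the rates of any timetable sum to at most $b$ on every edge and at every finite node.

In a job shop with \emph{blocking and swaps}, a job stays on its machine until it can move to its next one, and jobs that wait for each other in a circle may move simultaneously~\cite{MP}. Jobs occupy no machine before their first operation or after their last. The shop is \emph{acyclic} if no job visits a machine twice.

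\begin{corollary}[Job shops without buffers]
\label{cor:jobshop}
Consider an acyclic job shop with blocking and swaps, with $N$ jobs and unit processing times. Suppose that each machine has at most $C$ operations and each job at most $D$. In expected polynomial time one can compute a schedule of makespan $O((C+D)\log^2N)$. One can likewise compute a schedule whose expected total weighted completion time is within a factor $O(\log^2D)$ of the optimum.
\end{corollary}

\begin{proof}
Make each machine a node with one slot, and give each job two terminals of its own as origin and destination. Join all pairs of nodes by double edges. Both states are safe, the instance is separated, Assumption~\ref{ass:meet} is void, and $b=2$. The stage that enters a machine represents the operation on that machine.

A railway schedule gives a job shop schedule in which each job is completed before its train arrives. A job shop schedule gives a railway schedule, possibly with real departure times, in which each train arrives one time unit after its job is completed. This at most doubles the completion times. Theorems~\ref{thm:makespan}a) and~\ref{thm:sum} now give the two claims.
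\end{proof}

\section{Conclusions}

Safe states were introduced to exclude deadlocks. We have shown that on double track with uniform travel times they also leave enough room to run the network within a polylogarithmic factor of its congestion and dilation, whatever its topology. The reason is that pushing and rotating, taken together, permute the configurations without circular waits. Randomness inserted at the start is never used up, so no buffers are needed to renew it. We have not optimized the constants, and we make no claim about performance on networks of practical size.

Several questions remain open. We do not know whether one free slot suffices for schedules of length $O(C+D)$, and we have no lower bound that excludes this. In the separated case, one logarithm in our bound is the number of trains in a cluster, and the other is the distance that each of them may travel in a round. Our results also do not cover initial states that are not safe, single-track stretches that violate Assumption~\ref{ass:meet}, or widely different travel times beyond the factor $\rho$ of Remark~\ref{rem:times}. Finally, the accepted shuttles are selected by simulating the run in advance. A version that treats trains as they appear and tolerates disturbances would be of interest for receding horizon control.

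\end{document}
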